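\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sign}{Sign}

\title{Every finite injective design for real robust phase retrieval\\ has spurious local minima for some signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, D\'iaz, and Jiang recently showed that Gaussian sampling creates spurious local minima in the $\ell_1$ formulation of phase retrieval, although the population objective has none. We show that no choice of measurements removes them for all signals. In every dimension $d\ge2$, for every finite injective family of real measurement vectors and all positive weights, some signal has a sharp spurious local minimizer. For almost all weights, the same holds for complex phase retrieval, and for recovering a positive semidefinite matrix of rank $r<d$ from any finite injective family of positive semidefinite measurements. Two examples mark the limits of these results: indefinite measurements can be benign for all signals, and the bad signals of a real design can be arbitrarily rare. Finally, for Gaussian measurements in the plane and a fixed signal, we find the limiting law of the number of spurious minima. The number of antipodal pairs is geometric, and it is positive with probability $0.163\ldots$.
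\end{abstract}

\section{Introduction}

Robust phase retrieval estimates a signal $\xs\in\R^d$, up to sign, by minimizing
\begin{equation}\label{eq:F}
F(x)=\sum_{i=1}^n w_i\,\bigl|\ip{a_i}{x}^2-\ip{a_i}{\xs}^2\bigr|,
\end{equation}
where the $a_i$ are measurement vectors and the $w_i$ are positive weights, usually equal. For well-conditioned measurements, simple methods converge quickly from a good initial point \cite{DDP,DR}. To dispense with initialization, one would like the landscape to be \emph{benign}, by which we mean here that every local minimizer is global.

The Gaussian population version of \eqref{eq:F} is benign for every signal. Wang, D\'iaz, and Jiang \cite{WDJ} proved this, and then showed that finite samples do not inherit the property. For fixed $d\ge4$, a fixed signal, and i.i.d.\ Gaussian vectors $a_i$, a sharp spurious minimizer exists with asymptotic probability at least $0.136$. Their proof locates these minimizers in the random fluctuations around the population saddles. They leave non-Gaussian measurements open, and conjecture similar behavior in other low-rank recovery problems.

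If sampling noise were the cause, careful design should be a cure. For the least-squares loss, design does reproduce the population landscape. That loss depends only on fourth moments, so finitely many weighted vectors match its benign Gaussian population objective for all signals at once. This suggests the following question.
\begin{center}
\emph{Can a finite measurement design make robust phase retrieval benign for every signal?}
\end{center}
We consider injective designs, since otherwise the data do not determine the signal. For these, the answer is no in every dimension $d\ge2$.

\paragraph{An obstruction for all designs.} We prove two existence results. Neither involves randomness or a large-sample limit.
\begin{enumerate}
\item (\textbf{Real phase retrieval}) For every finite injective design and all positive weights, some signal has a sharp spurious local minimizer. All nearby signals also have spurious local minimizers.
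\item (\textbf{Complex and low-rank recovery}) For every finite injective design of positive semidefinite matrices, real or complex, and almost all weights, the same holds at each rank $r\le d-1$. This proves a version of the conjecture in \cite{WDJ}, with a worst-case signal and generic weights.
\end{enumerate}

\paragraph{Limits of the obstruction.} Three further results show how far these statements can be pushed.
\begin{enumerate}\setcounter{enumi}{2}
\item (\textbf{Semidefiniteness is needed}) An injective design containing indefinite matrices is benign for all signals, for an open set of weights.
\item (\textbf{Bad signals can be rare}) For suitable injective designs with $2d-1$ vectors, all bad unit signals lie in an arbitrarily thin slab. Thus the constant probability in \cite{WDJ} does not extend to all designs.
\item (\textbf{The exact law in the plane}) For $d=2$, Gaussian measurements, and a fixed signal, the probability of a spurious minimizer tends to $\tau^2/(1+\tau^2)\approx0.163$. Here $\tau\approx0.4416$ is the norm of the population saddles for a unit signal.
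\end{enumerate}
The first two results choose the signal after the design, whereas \cite{WDJ} fixes it beforehand. They therefore neither imply nor follow from the probability bound of that paper.

\paragraph{Intuition.} In the variables $p=\xs-x$ and $q=\xs+x$, the objective is
\begin{equation}\label{eq:B}
B(p,q)=\sum_{i=1}^n w_i|\ip{a_i}{p}|\,|\ip{a_i}{q}|.
\end{equation}
Since the signal is ours to choose, $p$ and $q$ can vary independently. Minimize $B$ with both arguments on a generic affine hyperplane $\ip{\ell}{\cdot}=1$. In each argument this is a linear program, so $p$ and $q$ both land on vertices. Now move $x$ by $h$, which moves $p$ by $-h$ and $q$ by $h$. The first-order effects of leaving the hyperplane cancel, while the kinks at the two vertices add up. The result is a sharp local minimum. Finiteness matters because the population objective has no such vertices.

\paragraph{Outline.} After reviewing related work, we fix notation in Section~\ref{sec:prelim} and state the results in Section~\ref{sec:results}. Section~\ref{sec:strategy} explains the arguments, and Section~\ref{sec:conclusion} lists what remains open. The appendix contains complete proofs.

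\subsection*{Related work}

\paragraph{Phase retrieval landscapes.} Davis, Drusvyatskiy, and Paquette \cite{DDP} found the population critical points of \eqref{eq:F} and showed that the empirical ones cluster around them. The closest work to ours is \cite{WDJ}, which uses Kac--Rice formulas and covers real Gaussian measurements with $d\ge4$. Benign landscapes are known for other formulations under random measurements, including least squares \cite{SQW}, a smoothing of \eqref{eq:F} \cite{ZX}, and the overparameterized amplitude loss \cite{McRae}.

\paragraph{Nonsmooth low-rank recovery.} Local guarantees for factored $\ell_1$ objectives appear in \cite{CCDDDR}. When every entry of $\xs(\xs)^\top$ is observed with equal weight, there are no spurious local minima \cite{GS,JL}. Fattahi and Sojoudi \cite{FS} treated the nonnegative case earlier. Our indefinite example is a weighted variant of these results, and its last step adapts the descent direction of \cite{FS}.

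\paragraph{Constructing spurious minima.} Counterexamples in matrix sensing are often found by fixing the signal and the spurious point, and then solving for a measurement operator \cite{ZJSL}. Here the measurements are given and we solve for the signal. Two familiar principles guide the construction. Bilinear programs have optimal pairs of vertices \cite{Konno}, and semialgebraic problems are nondegenerate for generic parameters \cite{DIL}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.} Let $\K$ be $\R$ or $\mathbb C$, and let $\HH$ be the real space of Hermitian $d\times d$ matrices over $\K$, with the trace inner product. We write $p\circ q=pq^*+qp^*$. This matrix has at most one eigenvalue of each sign. For a subspace $S\subset\K^d$ with basis matrix $Q$, set
\[
T_S=\{PQ^*+QP^*: P\in\K^{d\times\dim S}\}=\{Y\in\HH: \text{the form $Y$ vanishes on }S^\perp\}.
\]
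The set $\Sign(t)$ is $\{t/|t|\}$ for $t\ne0$ and $[-1,1]$ for $t=0$.

\paragraph{Designs.} A \emph{design} is a finite family $A_1,\dots,A_n\in\HH$. Write $\cA(D)=(\ip{A_i}{D})_{i\le n}$. Given weights $w\in\R^n_{>0}$ and a signal $Z^\star\succeq0$ of rank at most $r$, define
\begin{equation}\label{eq:general}
F(X)=\Phi_w(XX^*-Z^\star)\quad\text{for }X\in\K^{d\times r},\qquad\text{where}\quad \Phi_w(D)=\sum_{i=1}^nw_i|\ip{A_i}{D}|.
\end{equation}
Taking $r=1$ and $A_i=a_ia_i^*$ gives \eqref{eq:F} and its complex analogue.

Let $\cD_r$ be the closed cone of matrices with at most $r$ eigenvalues of each sign. Its members are the differences of two positive semidefinite matrices of rank at most $r$. The design is \emph{$r$-injective} if $\cA(D)\ne0$ for all nonzero $D\in\cD_r$, that is, if the measurements determine every signal. For $r=1$ we simply say \emph{injective}. By interlacing, $Y\in\cD_{j+k}$ whenever the restriction of $Y$ to a subspace of codimension $j$ has at most $k$ eigenvalues of each sign. In particular,
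\begin{equation}\label{eq:interlace}
T_S\subset\cD_r\ \text{ if }\dim S=r,\qquad\text{and}\qquad \cD_1+T_U\subset\cD_r\ \text{ if }\dim U=r-1.
\end{equation}

\paragraph{Local minimizers.} A local minimizer $X$ is \emph{spurious} if $F(X)>0$. It is \emph{sharp} if it has rank $r$ and, for some $c>0$,
\[
F(X')\ge F(X)+c\|X'X'^*-XX^*\|\qquad\text{whenever $X'X'^*$ is near $XX^*$}.
\]
For real vectors $x\ne0$, this means linear growth in $\|x'-x\|$, as in \cite{WDJ}.

A sharp spurious minimizer is stable in the following sense. For small $\delta$, the objective exceeds $F(X)$ by at least $c\delta$ on the set $\|X'X'^*-XX^*\|=\delta$. A small change of the signal changes $F$ by a uniformly small amount. Hence every nearby signal has a spurious local minimizer inside this barrier.

When $\K=\R$ and $r=1$, every local minimizer $x$ is \emph{critical}: there are multipliers $\lambda_i\in\Sign\ip{A_i}{xx^\top-\xs(\xs)^\top}$ such that $H=\sum_iw_i\lambda_iA_i$ satisfies
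\begin{equation}\label{eq:critical}
Hx=0,\qquad\text{and hence}\qquad F(x)=-(\xs)^\top H\xs .
\end{equation}
The origin is never a spurious minimizer, because $F(t\xs)=(1-t^2)F(0)$ for $|t|\le1$.

\paragraph{Semialgebraic geometry.} We use three standard facts \cite{BCR}. Sets and functions defined by quantified polynomial inequalities are semialgebraic. A semialgebraic function on an open set is $C^2$ on an open subset of full measure. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

\section{The landscape under arbitrary designs}\label{sec:results}

\subsection{Spurious minima cannot be designed away}

Our first theorem, proved in Appendix~\ref{app:real}, answers the question in the introduction.

\begin{theorem}[Real phase retrieval]\label{thm:real}
Let $d\ge2$, let $a_1,\dots,a_n\in\R^d$ form an injective design, and fix any positive weights. For almost every $\ell\in\R^d$, there is a signal $\xs$ with $\ip{\ell}{\xs}=1$ for which \eqref{eq:F} has a sharp spurious local minimizer orthogonal to $\ell$. In particular, all signals in a nonempty open cone have spurious local minimizers.
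\end{theorem}

The theorem applies to every injective realization of every random ensemble. It also applies to cubature rules of any order, however well they approximate the Gaussian population objective.

The next result, proved in Appendix~\ref{app:general}, allows complex measurements and higher rank. The price is an exceptional set of weights.

\begin{theorem}[Complex and low-rank recovery]\label{thm:general}
Let $\K\in\{\R,\mathbb C\}$ and $1\le r\le d-1$, and let $A_1,\dots,A_n\succeq0$ be an $r$-injective design. There is a nonzero polynomial $\pi$ with the following property. For every $w\in\R^n_{>0}$ with $\pi(w)\ne0$, there is a signal of rank $r$ for which \eqref{eq:general} has a sharp spurious local minimizer. All nearby signals of rank $r$ have spurious local minimizers.
\end{theorem}

Only the weights need to be generic. The matrices may be highly structured, as in an injective family of coded diffraction patterns. The range of ranks is optimal. For $r=d$, the polar decomposition shows that $X\mapsto XX^*$ is an open map onto the semidefinite cone, so convexity of $\Phi_w$ excludes spurious minima.

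\subsection{Two limits of the obstruction}

Both examples below are verified in Appendix~\ref{app:examples}. The first shows that Theorem~\ref{thm:general} fails without the hypothesis $A_i\succeq0$.

\begin{proposition}[A benign indefinite design]\label{prop:indefinite}
Let $(w_{ij})$ be symmetric, with $0<w_{ii}<\frac12$ and $1<w_{ij}<1+\frac1{2d}$ for $i\ne j$. For every $\xs\in\R^d$, the only critical points of $\sum_{i,j}w_{ij}|x_ix_j-\xs_i\xs_j|$ are $0$ and $\pm\xs$. In particular, there are no spurious local minimizers.
\end{proposition}

The second shows that no positive lower bound on the size of the cone in Theorem~\ref{thm:real} holds for all designs, even with $d$ and $n$ fixed.

\begin{proposition}[Bad signals can be rare]\label{prop:rare}
For every $d\ge2$ and $\varepsilon>0$, there is an injective design $a_1,\dots,a_{2d-1}\in\R^d$ with the following property. For all weights in a neighborhood of $(1,\dots,1)$ and all signals with $|\xs_1|\ge\varepsilon\|\xs\|$, the objective \eqref{eq:F} has no spurious local minimizer.
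\end{proposition}

Sampling uniformly from these vectors only perturbs their relative weights. So, for this non-Gaussian distribution, the empirical landscape is benign for all such signals with probability tending to one.

\subsection{Exact counts in the plane}

Let $\tau$ solve $\arctan\tau+\tau/(1+\tau^2)=\pi/4$. For $d=2$, let $M(\xs)$ be the number of spurious local minimizers of \eqref{eq:F}. They come in antipodal pairs. The proof of the following theorem is in Appendix~\ref{app:plane}.

\begin{theorem}[The plane]\label{thm:plane}
Let $d=2$.
\begin{enumerate}
\item (\textbf{Equidistributed designs}) Consider any sequence of designs for which the measures $\sum_iw_i\|a_i\|^2\delta_{\R a_i}$, after normalization, converge weakly to the uniform measure on lines. Then the average of $M(\xs)$ over the unit circle converges to $2\tau^2$.
\item (\textbf{Gaussian designs}) Fix $\xs\ne0$, let the $a_i$ be i.i.d.\ standard Gaussian, and take equal weights. Then, for every integer $k\ge0$,
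\[
\lim_{n\to\infty}\PP\bigl(M(\xs)=2k\bigr)=(1-\rho)\rho^k,\qquad\text{where}\qquad\rho=\frac{\tau^2}{1+\tau^2}\approx0.163 .
\]
With probability tending to one, all these minimizers are sharp.
\end{enumerate}
\end{theorem}

The lower bound $0.136$ of \cite{WDJ}, proved there for $d\ge4$, thus also holds in the plane. No bound valid for all $d\ge2$ can exceed $\rho$. Moreover, equally spaced measurements give the same limiting average count as a typical random design.

\section{Proof strategy}\label{sec:strategy}

\paragraph{An auxiliary problem.} All three theorems come from the program
\begin{equation}\label{eq:aux}
m(w,\ell)=\min\{\Phi_w(D): D\in\cD_r,\ \ell^*D\ell=-1\},\qquad \ell\in\K^d\setminus\{0\}.
\end{equation}
For $r=1$, any feasible matrix can be written as $D=xx^*-zz^*$, with $z=-D\ell$ and $x\perp\ell$. We take $z$ as the signal. Since $x\perp\ell$, moving $x$ preserves the constraint to first order. A solution of \eqref{eq:aux} therefore gives a nonglobal critical point. It remains to show that enough residuals vanish there to make it a sharp minimum.

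\paragraph{Excluding flat directions.} The value $m$ is semialgebraic, so it is $C^2$ at generic parameters. Suppose that a solution could slide along a curve at only third-order cost. A parameter change of size $\delta$ that favors this motion would then gain order $\delta^{3/2}$, which is incompatible with $C^2$ smoothness. For semidefinite measurements, this principle first shows that $x\ne0$. For real rank-one measurements, the product structure \eqref{eq:B} then gives sharpness directly.

\paragraph{General designs.} Without the product structure, we use the fact that $D$ has many factorizations. Its first factor can point along $x+\zeta z$ for any $|\zeta|<1$. Sharpness requires a rank condition on the vanishing residuals, and this condition is polynomial in $\zeta$ and $\bar\zeta$. We verify it at the degenerate value $\zeta=1$, where a failure would produce a flat curve. It then holds for arbitrarily small $\zeta$, and a small change of weights restores criticality. Higher ranks reduce to this picture by giving the signal and the spurious point $r-1$ large and nearly equal columns.

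\paragraph{The plane.} When $d=2$, every spurious minimizer arises from \eqref{eq:aux}. As $\ell$ rotates, the signal $z$ drifts backward while the optimal vertex stays fixed, and it jumps forward when the vertex changes. Each backward passage through $\xs$ gives one pair of spurious minimizers. For Gaussian data the motion is asymptotically a compound Poisson process with exponential jumps, so the number of passages is geometric.

\section{Conclusion and limitations}\label{sec:conclusion}

The spurious minima found in \cite{WDJ} reflect an obstruction shared by all finite injective designs for real phase retrieval with $d\ge2$. For generic weights, it extends to all injective semidefinite designs. Several questions remain. We do not know whether the exceptional weights in Theorem~\ref{thm:general} can be removed; in particular, the theorem does not settle a given complex design with equal weights. For $d\ge3$ we give no quantitative lower bound on the fraction of bad signals. The design in Proposition~\ref{prop:rare} is very anisotropic, so such a bound might hold for tight frames. Our weights do not depend on the observations, and data-dependent reweighting may behave differently. Finally, our results do not say how often an algorithm reaches a spurious minimizer.

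\section{Use of AI in proof discovery}

The results and text of this paper were produced by an AI system. No proof relies on numerical computation, and the proofs have not been formally verified.

\appendix
\bigskip\noindent
Appendix~\ref{app:aux} studies the program \eqref{eq:aux}. Appendices~\ref{app:real} and~\ref{app:general} derive the two existence theorems from it. Appendix~\ref{app:examples} verifies the examples, and Appendix~\ref{app:plane} treats the plane.

\section{The auxiliary problem}\label{app:aux}

Fix $1\le r\le d-1$ and an $r$-injective design with $A_i\succeq0$. By compactness, $\Phi_w(D)\ge c\|D\|$ on $\cD_r$ for some $c>0$. Hence the minimum in \eqref{eq:aux} is attained and positive. By homogeneity,
\begin{equation}\label{eq:gap}
\Phi_w(D)+m(w,\ell)\,\ell^*D\ell\ge0\qquad\text{for all }D\in\cD_r .
\end{equation}
Call $(w,\ell)$ \emph{regular} if $m(w,\cdot)$ is $C^2$ near $\ell$, and \emph{strongly regular} if $m$ is $C^2$ near $(w,\ell)$. Derivatives are taken in real coordinates. Since $m$ is semialgebraic, for every $w$ almost every $\ell$ gives a regular pair, and the strongly regular pairs are dense.

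For a solution $D$ of \eqref{eq:aux}, define
\[
I=\{i:\ip{A_i}{D}=0\}\qquad\text{and}\qquad \cN=\{Y\in\HH:\ip{A_i}{Y}=0\text{ for all }i\in I\}.
\]

\begin{lemma}[Flat directions]\label{lem:flat}
Let $(w,\ell)$ be regular and let $D$ solve \eqref{eq:aux}.
\begin{enumerate}
\item[(I)] Every solution $D'$ satisfies $D'\ell=D\ell$.
\item[(II)] Let $Y\in\cN$ satisfy $\ell^*Y\ell=0$. Suppose that there are matrices $D_t=D+tY+O(|t|^3)$ in $\cD_r$ for all small real $t$. Then $Y\ell=0$. If $(w,\ell)$ is strongly regular, then also $\cA(Y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=(w',\ell')$ range over a neighborhood of $\theta_0=(w,\ell)$, keeping $w'=w$ unless $\theta_0$ is strongly regular. The function
\[
g_0(\theta)=\Phi_{w'}(D)+m(\theta)\,\ell'^*D\ell'
\]
is $C^2$, is nonnegative by \eqref{eq:gap}, and vanishes at $\theta_0$. Its gradient therefore vanishes at $\theta_0$, and $g_0(\theta)=O(\|\theta-\theta_0\|^2)$. The gradient in $\ell'$ gives $2mD\ell=\nabla_\ell m$. The right side does not depend on $D$, which proves (I).

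For (II), let $\sigma_i$ be the sign of $\ip{A_i}{D}$ for $i\notin I$, and set
\[
g_1(\theta)=\sum_{i\notin I}w_i'\sigma_i\ip{A_i}{Y}+m(\theta)\,\ell'^*Y\ell' .
\]
Along $D+tY$ with $t$ small, the residuals in $I$ stay zero and the others keep their signs. Applying \eqref{eq:gap} to $D_t$ gives
\[
0\le g_0(\theta)+tg_1(\theta)+O(|t|^3),
\]
uniformly for $\theta$ near $\theta_0$. Taking $t=\pm\|\theta-\theta_0\|^{2/3}$ yields $g_1(\theta)=O(\|\theta-\theta_0\|^{4/3})$. Thus $\nabla g_1(\theta_0)=0$. Because $\ell^*Y\ell=0$, the gradient of $g_1$ in $\ell'$ is $2mY\ell$, and its derivative in $w_i'$ for $i\notin I$ is $\sigma_i\ip{A_i}{Y}$. Both claims follow.
\end{proof}

The next lemma is the only step in the proof of Theorem~\ref{thm:general} that uses $A_i\succeq0$.

\begin{lemma}[Normal form]\label{lem:normal}
Let $(w,\ell)$ be regular, let $D$ solve \eqref{eq:aux}, and put $z=-D\ell$, so that $\ell^*z=1$. There are a nonzero vector $x\perp\ell$ and an $(r-1)$-dimensional subspace $U\perp\{x,\ell\}$ such that
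\[
D=xx^*-zz^*+D_2\qquad\text{with }D_2\in T_U .
\]
\end{lemma}

\begin{proof}
The matrix $D_1=D+zz^*$ annihilates $\ell$ and agrees with $D$ on $z^\perp$. The splitting $\K^d=\K\ell\oplus z^\perp$ is orthogonal for the form $D$, and $\ell^*D\ell=-1$. Hence $D_1$ has as many positive eigenvalues as $D$, and one fewer negative eigenvalue.

Suppose that $D\preceq0$. For $i\in I$, the relations $A_i\succeq0$ and $\ip{A_i}{D}=0$ give $A_iD=0$, so $A_iz=0$. Choose a nonzero $k\perp\ell$ and put $Y=k\circ z$. Then $Y\in\cN$ and $\ell^*Y\ell=0$. Also,
\[
D+tY=D_1+(tk-z/2)\circ z\in\cD_r,
\]
because $D_1\preceq0$ has rank at most $r-1$. But $Y\ell=k\ne0$, contradicting Lemma~\ref{lem:flat}.

So $D_1$ has a positive eigenvalue. Let $xx^*$ be a corresponding term of its spectral decomposition. Then $D_2=D_1-xx^*$ annihilates $x$ and $\ell$, and it has at most $r-1$ eigenvalues of each sign. It is therefore a sum of $r-1$ terms
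\[
y_+y_+^*-y_-y_-^*=\tfrac12(y_+-y_-)\circ(y_++y_-),
\]
with $y_\pm\perp\{x,\ell\}$ possibly zero. Since $r-1\le d-2$, some $(r-1)$-dimensional subspace $U\perp\{x,\ell\}$ contains all the vectors $y_++y_-$.
\end{proof}

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

Take $\K=\R$, $r=1$, and $A_i=a_ia_i^\top$. For almost every $\ell$ the pair $(w,\ell)$ is regular. Lemmas~\ref{lem:flat}(I) and~\ref{lem:normal} then supply the hypotheses of the following lemma, which gives the sharp minimizer. The open cone follows from the stability noted in Section~\ref{sec:prelim} and from scaling.

\begin{lemma}\label{lem:real}
Let $D=xx^\top-zz^\top$ solve \eqref{eq:aux}, with $x\ne0$, $\ip{\ell}{x}=0$, and $\ip{\ell}{z}=1$. Suppose that $D'\ell=D\ell$ for every solution $D'$. Then $x$ is a sharp spurious local minimizer of \eqref{eq:F} for the signal $\xs=z$.
\end{lemma}

\begin{proof}
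Put $p=z-x$ and $q=z+x$. These vectors are linearly independent and satisfy $\ip{\ell}{p}=\ip{\ell}{q}=1$. With $B$ as in \eqref{eq:B}, we have $F(x+h)=B(p-h,q+h)$ and $F(x)=m>0$.

For $k\perp\ell$, the matrix $D'=-\frac12(p+k)\circ q$ is feasible and has value $B(p+k,q)$. It satisfies $D'\ell=D\ell-k/2$. Hence $k=0$ is the unique minimizer on $\ell^\perp$ of the convex piecewise linear function $k\mapsto B(p+k,q)$. It follows that $B(p+k,q)\ge m+c\|k\|$ for some $c>0$. The same holds with $p$ and $q$ exchanged.

Let $h$ be small and put $t=\ip{\ell}{h}$. Then $p-h=(1-t)p-(h-tp)$, with $h-tp\perp\ell$, and similarly for $q+h$. Homogeneity in each argument gives
\[
B(p-h,q)\ge(1-t)m+c\|h-tp\|,\qquad B(p,q+h)\ge(1+t)m+c\|h-tq\|.
\]
The mixed difference factorizes:
\begin{align*}
&B(p-h,q+h)-B(p-h,q)-B(p,q+h)+B(p,q)\\
&\quad=\sum_iw_i\bigl(|\ip{a_i}{p-h}|-|\ip{a_i}{p}|\bigr)\bigl(|\ip{a_i}{q+h}|-|\ip{a_i}{q}|\bigr)\ge-\sum_iw_i\ip{a_i}{h}^2 .
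\end{align*}
Adding the three inequalities yields
\[
F(x+h)\ge F(x)+c\bigl(\|h-\ip{\ell}{h}p\|+\|h-\ip{\ell}{h}q\|\bigr)-O(\|h\|^2).
\]
The expression in parentheses is a seminorm in $h$. It vanishes only on $\R p\cap\R q=\{0\}$, so it is a norm. This proves sharpness.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\mathcal W$ be the set of positive weights for which there are $X,E\in\K^{d\times r}$ of rank $r$ such that $D=XX^*-EE^*$ is nonzero and the directional derivative satisfies
\begin{equation}\label{eq:cert}
\Phi_w'(D;Y)>0\qquad\text{for all nonzero }Y\in T_S,\quad\text{where }S=\operatorname{range}X .
\end{equation}
Such an $X$ is a sharp spurious minimizer for the signal $EE^*$. Indeed, the positive semidefinite matrices of rank $r$ form a smooth manifold with tangent space $T_S$ at $Z=XX^*$. A nearby point $Z'$ of this manifold satisfies $Z'-Z=Y+O(\|Z'-Z\|^2)$ with $Y\in T_S$. Convexity and \eqref{eq:cert} then give linear growth, and $r$-injectivity gives $F(X)>0$.

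The set $\mathcal W$ is semialgebraic, so it suffices to show that it is dense in $\R^n_{>0}$. Fix a strongly regular pair $(w,\ell)$. We will find points of $\mathcal W$ arbitrarily close to $w$.

Let $D=xx^*-zz^*+D_2$ and $U$ be as in Lemma~\ref{lem:normal}. Put $V=\spn\{x,z\}$ and $S_0=\K x+U$. Since $S_0\perp\ell$ and $\ell^*z=1$, we have $\dim V=2$ and $V\cap U=\{0\}$.

\paragraph{Step 1: A multiplier.} Every $Y\in T_{S_0}$ has the form $h\circ x+Y'$ with $Y'\in T_U$. By \eqref{eq:interlace}, the matrices
\[
D_t=(x+th)(x+th)^*-zz^*+D_2+tY'=D+tY+O(t^2)
\]
lie in $\cD_r$. They satisfy $\ell^*D_t\ell=-1+O(t^2)$, so \eqref{eq:gap} gives $\Phi_w'(D;Y)\ge0$. Hence $D$ minimizes the convex function $\Phi_w$ on $D+T_{S_0}$. There are therefore numbers $c_i$ with
\begin{equation}\label{eq:mult}
c_i\in w_i\Sign\ip{A_i}{D}\qquad\text{and}\qquad\sum_ic_iA_i\perp T_{S_0}.
\end{equation}

\paragraph{Step 2: A rank condition at one point.} Let $\HH(V)$ be the space of Hermitian matrices with range in $V$. For $v\in V$, define
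\[
\mathcal L=\HH(V)+T_U\qquad\text{and}\qquad \mathcal L_v=\{h\circ v:h\in\K^d\}+\mathcal L .
\]
Note that $D\in\mathcal L\cap\cN$. Since $\ell\perp U$, every matrix in $\mathcal L$ maps $\ell$ into $V+U$. Put $p=z-x$ and $q=z+x$, so that $D=-\frac12p\circ q+D_2$. We claim that
\begin{equation}\label{eq:rank}
\mathcal L_q\cap\cN=\R D .
\end{equation}
Take $Y\in\mathcal L_q\cap\cN$. After subtracting a multiple of $D$, we may assume that $\ell^*Y\ell=0$, and we must show that $Y=0$. Since $p$ and $q$ span $V$, we can write
\[
Y=h\circ q+s\,pp^*+Y'\qquad\text{with }s\in\R\text{ and }Y'\in T_U .
\]
Consider the curve
\[
D_t=-\tfrac12\,(p-2th)\circ(q-tsp-2t^2sh)+D_2+tY' .
\]
It lies in $\cD_r$ by \eqref{eq:interlace}. Its two terms of order $t^2$ cancel, so $D_t=D+tY+O(|t|^3)$. Lemma~\ref{lem:flat} gives $Y\ell=0$ and $\cA(Y)=0$.

Since $q^*\ell=1$, we have $Y\ell\in h+V+U$. Therefore $h\in V+U$, and so $Y\in\mathcal L$. The restriction of the form $Y$ to $U^\perp$ thus factors through the surjection $y\mapsto(x^*y,z^*y)$ from $U^\perp$ onto $\K^2$. The vector $\ell\in U^\perp$ lies in the kernel of $Y$ and has the nonzero image $(0,1)$. Hence this restriction has rank at most one, and interlacing gives $Y\in\cD_r$. Now $r$-injectivity forces $Y=0$, which proves \eqref{eq:rank}.

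\paragraph{Step 3: Moving the rank condition close to $x$.} Choose a complement $V'$ of $V+U$ in $\K^d$, and a complement $\mathcal L^0$ of $\R D$ in $\mathcal L$. For $v\in V$, consider the real-linear map
\[
\Gamma_v:V'\times\mathcal L^0\to\R^I,\qquad \Gamma_v(h,Y)=\bigl(\ip{A_i}{h\circ v+Y}\bigr)_{i\in I}.
\]
The map $\Gamma_q$ is injective. Indeed, if $\Gamma_q(h,Y)=0$, then $h\circ q+Y\in\R D$ by \eqref{eq:rank}. Applying this matrix to $\ell$ gives $h\in V+U$, so $h=0$ and then $Y=0$.

The minors of $\Gamma_v$ are polynomials in the real coordinates of $v$. Hence $\Gamma_v$ is injective for a dense set of $v\in V$. Since $\mathcal L_v=\{h\circ v:h\in V'\}+\mathcal L$, each such $v$ satisfies $\mathcal L_v\cap\cN=\R D$. The space $\mathcal L_v$ is unchanged when $v$ is multiplied by a nonzero scalar. We may therefore take $v=x+\zeta z$ with $\zeta\in\K$ arbitrarily small. Set
\[
x'=\frac{x+\zeta z}{\sqrt{1-|\zeta|^2}},\qquad z'=\frac{z+\bar\zeta x}{\sqrt{1-|\zeta|^2}},\qquad S_1=\K x'+U .
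\]
Then $x'x'^*-z'z'^*=xx^*-zz^*$. On $S_1^\perp$ the form $D$ equals $-z'z'^*$, which is nonzero because $z'\notin S_1$. Thus $D\notin T_{S_1}$. Since $T_{S_1}\subset\mathcal L_v$, we conclude that $T_{S_1}\cap\cN=\{0\}$.

\paragraph{Step 4: The signal and the weights.} Write $D_2=PQ^*+QP^*$, where $Q$ is a basis matrix of $U$. For $L>0$, define
\[
X=\Bigl[\,x',\ \tfrac1{\sqrt2}(LQ+L^{-1}P)\Bigr]\qquad\text{and}\qquad E=\Bigl[\,z',\ \tfrac1{\sqrt2}(LQ-L^{-1}P)\Bigr].
\]
When $r=1$, the second blocks are absent. We have $XX^*-EE^*=D$. For large $L$, both matrices have rank $r$, and $S=\operatorname{range}X$ tends to $S_1$. Taking $\zeta$ small and then $L$ large, we obtain $S$ arbitrarily close to $S_0$ with $T_S\cap\cN=\{0\}$.

By \eqref{eq:interlace}, the map $\cA$ is injective on $T_{S_0}$. So, for $S$ near $S_0$, the map sending $b\in\R^n$ to the projection of $\sum_ib_iA_i$ onto $T_S$ has a uniformly bounded right inverse. By \eqref{eq:mult}, there are therefore coefficients $c'$ with $\sum_ic_i'A_i\perp T_S$, and $c'\to c$ as $S\to S_0$.

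For $i\notin I$, the number $c_i'$ has the same sign as $\ip{A_i}{D}$, and we put $w_i'=|c_i'|$. For $i\in I$, we choose $w_i'$ slightly larger than $\max\{w_i,|c_i'|\}$. Then $w'$ is as close to $w$ as we wish. For nonzero $Y\in T_S$,
\[
\Phi_{w'}'(D;Y)=\sum_{i\in I}\bigl(w_i'|\ip{A_i}{Y}|-c_i'\ip{A_i}{Y}\bigr)>0,
\]
because $Y\notin\cN$. Hence $w'\in\mathcal W$. The claim about nearby signals follows from stability. \qed

\section{Proofs of Propositions~\ref{prop:indefinite} and~\ref{prop:rare}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:indefinite}]
Changing the signs of coordinates, assume that $\xs\ge0$. Let $x\ne0$ be critical. There are symmetric multipliers $\lambda_{ij}\in\Sign(x_ix_j-\xs_i\xs_j)$ with
\begin{equation}\label{eq:rows}
\sum_jw_{ij}\lambda_{ij}x_j=0\qquad\text{for every }i .
\end{equation}
If $\xs_i=0\ne x_i$, all nonzero terms in row $i$ have the sign of $x_i$, which is impossible. So $x$ vanishes wherever $\xs$ does.

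Suppose that $x$ has entries of both signs. Let $s_+$ and $s_-$ be the $\ell_1$ norms of its positive and negative parts. Replacing $x$ by $-x$ if needed, assume that $s_-\le s_+$. Choose $i$ with $x_i\le-s_-/d$. Then $\lambda_{ij}=-1$ whenever $x_j>0$, so row $i$ gives
\[
s_+<\sum_{j:\,x_j>0}w_{ij}x_j\le\sum_{j:\,x_j<0}w_{ij}|x_j|\le\Bigl(1+\frac1{2d}\Bigr)s_--\frac{|x_i|}2\le s_- ,
\]
a contradiction. We may therefore assume that $x\ge0$. If $x_i=0<\xs_i$, the sum in row $i$ is negative. Hence $x$ and $\xs$ have the same support.

Let $\rho_+$ and $\rho_-$ be the largest and smallest ratios $x_i/\xs_i$ on this support, attained on index sets $J_+$ and $J_-$. If $\rho_+\rho_->1$, the sums \eqref{eq:rows} with $i\in J_+$ are positive. If $\rho_+\rho_-<1$, those with $i\in J_-$ are negative. So $\rho_+\rho_-=1$.

Suppose that $\rho_+>1$. Multiply row $i$ by $x_i$ for $i\in J_+$ and by $-x_i$ for $i\in J_-$, and add. The terms linking $J_+$ to $J_-$ cancel, and all other nonzero terms are positive. This contradiction shows that $x=\xs$.
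\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Write $x=(t,u_2,\dots,u_d)$. We start from the signal $e_1$, unit weights, and the $2d-1$ vectors $10\sqrt d\,e_1$, $e_j+e_1$, and $e_j-2e_1$, for $2\le j\le d$. The objective is
\[
F_0(x)=100d\,|t^2-1|+\sum_{j=2}^dg(t,u_j),\qquad g(t,v)=|(v+t)^2-1|+|(v-2t)^2-4| .
\]

\paragraph{Step 1: Critical points of $F_0$.} If $|v|>2+2|t|$, then $\partial_vg=4v-2t\ne0$. So every critical point has $|u_j|\le2+2|t|$ for all $j$. If $|t|\ne1$, the first coordinate of the criticality condition gives
\[
200d\,|t|\le\sum_j(6|u_j|+10|t|)\le d(12+22|t|),
\]
and hence $|t|<1/10$. If $t=1$, then $g(1,v)=|v|\max\{6,|2v-2|\}$, whose only critical point is $v=0$. The case $t=-1$ is symmetric. Thus every critical point other than $\pm e_1$ has $|t|<1/10$.

At such a point the first residual is negative, and at most one of the two residuals in $g(t,u_j)$ vanishes. The measurement vectors with vanishing residuals, which we call active, are therefore linearly independent. They are all orthogonal to some $h$ with $h_1=1$ and $h_j\in\{-1,2\}$ for $j\ge2$. For small $s$, the function $F_0(x+sh)$ is quadratic, with leading coefficient at most $-100d+9(d-1)<0$.

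\paragraph{Step 2: Perturbation.} We claim that there are no spurious local minimizers when the vectors, the weights, and the signal are all close to those above. Otherwise, take a sequence of instances converging to the original one, each with a spurious local minimizer. By \eqref{eq:critical}, a critical point has $F(x)\le F(0)$, and so $\sum_iw_i\ip{a_i}{x}^2\le2F(0)$. The minimizers are thus bounded. Along a subsequence, they converge to a critical point $\bar x$ of $F_0$.

Suppose that $\bar x\ne\pm e_1$. Eventually, every index active at the minimizer is active at $\bar x$, and the indices inactive at $\bar x$ keep their residual signs. By linear independence, we can perturb $h$ so that it stays orthogonal to the perturbed vectors indexed by the active set of $\bar x$. The objective is then locally a strictly concave quadratic in this direction, a contradiction.

Suppose instead that $\bar x=e_1$; the case $\bar x=-e_1$ is symmetric. Write the minimizer as $\xs+k$, with $k\ne0$ and $k\to0$. For $0\le s\le1$,
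\[
F(\xs+sk)=\sum_iw_i|\ip{a_i}{k}|\;s\,|\ip{a_i}{2\xs+sk}| .
\]
All the numbers $\ip{a_i}{\xs}$ stay away from zero, so this function of $s$ is eventually strictly increasing. This is again a contradiction, and the claim follows.

\paragraph{Step 3: Rescaling.} Choose nearby vectors $b_1,\dots,b_{2d-1}$, any $d$ of which are linearly independent. They form an injective design \cite{BCE}. By Step 2 and homogeneity, there is $\delta>0$ such that this design is benign for all weights near one and all signals with $\|(\xs_2,\dots,\xs_d)\|\le\delta|\xs_1|$.

Put $R=\operatorname{diag}(1,\varepsilon\delta,\dots,\varepsilon\delta)$ and $a_i=Rb_i$. The objective for $(a_i)$ and $\xs$, evaluated at $x$, equals the objective for $(b_i)$ and $R\xs$, evaluated at $Rx$. If $|\xs_1|\ge\varepsilon\|\xs\|$, then $R\xs$ lies in the benign cone.
\end{proof}

\section{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

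Parametrize lines by $\ell_\phi=(\cos\frac\phi2,\sin\frac\phi2)$, with $\phi$ taken modulo $2\pi$. After merging parallel vectors and rescaling the objective, we may assume that $a_i=\ell_{\phi_i}$, with distinct angles and weights $W_i$ satisfying
\begin{equation}\label{eq:disc}
\Bigl|\sum_{\phi_i\in J}W_i-\frac{n|J|}{2\pi}\Bigr|\le\varepsilon n\qquad\text{for every arc }J .
\end{equation}
In part 1, this holds with $\varepsilon\to0$. In part 2, the $\phi_i$ are uniform and the $W_i$ are standard exponential, all independent. Then \eqref{eq:disc} holds with $\varepsilon=n^{-1/3}$ with probability tending to one. Steps 1 and 2 use only \eqref{eq:disc}, with $\varepsilon$ small.

\paragraph{Step 1: A linear program.} Identify a symmetric matrix $D$ with the function $f(\phi)=\ell_\phi^\top D\ell_\phi$ in $\mathcal T=\spn\{1,\cos,\sin\}$. For each angle $y$, consider
\begin{equation}\label{eq:LP}
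m(y)=\min\Bigl\{\sum_iW_i|f(\phi_i)|: f\in\mathcal T,\ f(y)=-1\Bigr\}.
\end{equation}
A feasible $f$ is optimal if, and only if, there are $\lambda_i\in\Sign f(\phi_i)$ and a number $m$ with
\begin{equation}\label{eq:dual}
\sum_iW_i\lambda_i\,g(\phi_i)=-m\,g(y)\qquad\text{for all }g\in\mathcal T .
\end{equation}
In that case $m=m(y)>0$.

Let $(\alpha,\beta)\ni y$ be the arc on which an optimal $f$ is negative, and put $b=(\beta-\alpha)/2$. If $f$ does not change sign, take $b=\pi$. Testing \eqref{eq:dual} with $1$, $\cos$, and $\sin$, and using \eqref{eq:disc}, gives
\[
4b-2\pi=\frac{2\pi m}{n}+O(\varepsilon),\qquad 4\sin b\;e^{\mathrm i(\alpha+\beta)/2}=\frac{2\pi m}{n}e^{\mathrm iy}+O(\varepsilon).
\]
Let $b_0$ be the unique solution of $b-\sin b=\pi/2$. The equation defining $\tau$ shows that $\tau=\cot(b_0/2)$. Uniformly in $y$, we obtain
\begin{equation}\label{eq:location}
y-\alpha=b_0+O(\varepsilon),\qquad\beta-y=b_0+O(\varepsilon),\qquad \frac{2\pi m}{n}=4\sin b_0+O(\varepsilon).
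\end{equation}
In particular, every optimal matrix is indefinite, so it also solves \eqref{eq:aux} with $\ell=\ell_y$.

The extreme points of the solution set vanish at two data angles. Up to scaling there are finitely many such functions, and two nonproportional ones tie for only finitely many $y$. So, outside a finite set of \emph{exceptional} angles, the solution is unique. Between exceptional angles, $\alpha$ and $\beta$ are fixed data angles.

\paragraph{Step 2: Counting the minimizers.} For nonexceptional $y$, write the solution as $D=xx^\top-zz^\top$, with $z=-D\ell_y$ and $x\perp\ell_y$. By Lemma~\ref{lem:real}, the points $\pm x$ are sharp spurious minimizers for the signal $z$. Define $\Theta(y)$ by $z\in\R\ell_{\Theta(y)}$.

Conversely, let $x$ be a spurious local minimizer for a signal $\xs$, and choose $y$ with $\ell_y\perp x$. Since $d=2$ and $x\ne0$, condition \eqref{eq:critical} forces $H=-m\ell_y\ell_y^\top$, with $m>0$ and $\ip{\ell_y}{\xs}\ne0$. Rescale $x$ and $\xs$ so that $\ip{\ell_y}{\xs}=1$. Then \eqref{eq:dual} shows that $xx^\top-\xs(\xs)^\top$ solves \eqref{eq:LP}.

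At least two residuals vanish at $x$. Otherwise, one of the vectors $h=\xs\pm x$ would be orthogonal to every measurement with vanishing residual. Along $h$, the objective would be locally quadratic with leading coefficient $h^\top Hh=-m<0$. It follows that the exceptional angles account for only finitely many signal directions. For every other $\theta$, all spurious minimizers for $\ell_\theta$ are sharp, and
\begin{equation}\label{eq:count}
M(\ell_\theta)=2N(\theta),\qquad\text{where}\quad N(\theta)=\#\{y\text{ nonexceptional}:\Theta(y)=\theta\}.
\end{equation}

The solution $f$ is proportional to $\sin\frac{\phi-\alpha}2\sin\frac{\phi-\beta}2$. In the orthonormal basis $(\ell_y,\ell_{y+\pi})$, the vector $z$ has coordinates $(1,f'(y)/f(y))$. Therefore
\[
\Theta=y+2\arctan\Bigl(\frac12\cot\frac{y-\alpha}2-\frac12\cot\frac{\beta-y}2\Bigr).
\]
By \eqref{eq:location}, the partial derivatives of this expression are
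\begin{equation}\label{eq:partials}
\partial_y\Theta=-\tau^2+O(\varepsilon),\qquad \partial_\alpha\Theta=\mu+O(\varepsilon),\qquad\partial_\beta\Theta=\mu+O(\varepsilon),\qquad\text{with }\mu=\frac{1+\tau^2}2 .
\end{equation}
Changing variables on each interval between exceptional angles gives
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}N(\theta)\,d\theta=\tau^2+O(\varepsilon).
\end{equation}
This proves part 1.

\paragraph{Step 3: The jump times.} Lay out intervals of lengths $W_i$ around a circle, in the cyclic order of the angles. Let $\phi(s)$ be the angle whose interval contains $s$. In the interval of $\alpha$, mark the point $u$ preceded by the fraction $(1+\lambda_\alpha)/2$ of that interval. In the interval of $\beta$, mark the point $v$ followed by the fraction $(1+\lambda_\beta)/2$. Then \eqref{eq:dual} reads
\[
\sum_iW_ig(\phi_i)-2\int_u^vg(\phi(s))\,ds=-m(y)g(y).
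\]
For every $y$ the multipliers are unique, because an optimal $f$ has at most two zeros. So they are continuous in $y$, and hence so are $u$ and $v$. Between exceptional angles, $(\lambda_\alpha,\lambda_\beta,m)$ solves an invertible linear system with smooth coefficients. Differentiating there gives
\[
2g(\alpha)u'-2g(\beta)v'=-m'g(y)-mg'(y).
\]
Choose $g(\phi)=\sin\frac{\phi-y}2\sin\frac{\phi-\beta}2$, and then the same function with $\alpha$ in place of $\beta$. Using \eqref{eq:location}, we find that both $u'$ and $v'$ equal
\[
\frac{m}{4\sin b_0}(1+O(\varepsilon))=\frac n{2\pi}(1+O(\varepsilon)).
\]

From now on, multiply all angles by $n/2\pi$ and regard $y$ as time. Then $u$ and $v$ move at speed $1+O(\varepsilon)$. By \eqref{eq:partials}, the path $\Theta$ descends at rate $\tau^2+O(\varepsilon)$. Whenever $u$ or $v$ enters a new interval, $\Theta$ jumps up by $\mu+O(\varepsilon)$ times the gap between the two data angles.

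\paragraph{Step 4: A law of large numbers.} We turn to Gaussian designs, with $\varepsilon=n^{-1/3}$. Start the cyclic order at $\phi_1$. The rescaled gaps can be written as $nG_i/\sum_jG_j$, with standard exponentials $G_i$ that are independent of each other and of the weights. With probability tending to one, the gaps are $(1+O(\varepsilon))G_i$. The interval endpoints, marked by the $G_i$, are consecutive points of a marked Poisson process of rate one. Extend this process to the whole line.

Consider two markers that start at deterministic positions $u_0,v_0$ and move at speed exactly one through disjoint parts of this process. They drive the \emph{ideal path}
\[
\xi(t)=-\tau^2t+\mu\cdot(\text{sum of the marks passed by time }t).
\]
Its jumps arrive at rate two and are exponential with mean $\mu$. Its mean velocity is $2\mu-\tau^2=1$.

Fix $L>1$ and $k\ge1$, and cut the time circle into cells of length $L$, with at most one shorter cell. For a path on a cell, let $\Lambda_k$ be the measure of the set of levels met by exactly $k$ descending pieces. Let $\Delta$ be the largest drop from an earlier value to a later one. Both quantities are at most $L$. We claim that their averages over the cells of $\Theta$ converge in probability to $\E\Lambda_k$ and $\E\Delta$, computed for $\xi$ on $[0,L]$.

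To prove this, group the cells into blocks of duration of order $n^{1/10}$. Fix a small $\eta>0$. Call a cell of an ideal path \emph{good} if two conditions hold in its $\eta$-neighborhood. First, there are at most $1/\eta$ jumps, each of size at most $1/\eta$. Second, the jump times and the two cell endpoints are pairwise at least $\eta$ apart. A cell is good with probability tending to one as $\eta\to0$.

Fix $(u_0,v_0)$ with $|u_0-v_0|\ge\sqrt n$. Within a block, the cells of each parity are i.i.d., together with their $\eta$-neighborhoods. By Hoeffding's inequality, the block averages of $\Lambda_k$, of $\Delta$, and of the indicator of goodness are within $\eta$ of their means, except with probability $\exp(-cn^{1/10})$. Here $c>0$ depends on $L$ and $\eta$. A union bound makes this simultaneous over all such pairs in $(n^{-1}\mathbb Z\cap[0,2n])^2$.

For each actual block, round the initial values of $u$ and $v$ to this grid. They are at distance of order $n$ by \eqref{eq:disc} and \eqref{eq:location}. Discard the boundedly many blocks in which a marker comes within distance one of the starting point of the cyclic order. In the other blocks, the actual and ideal jump times differ by $O(\varepsilon n^{1/10}+n^{-1})=o(1)$. Their slopes and jump sizes agree up to factors $1+o(1)$.

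On a good cell, after aligning initial values, the endpoints of the descending pieces therefore differ by $o(1)$. So do $\Lambda_k$ and $\Delta$. Letting $n\to\infty$ and then $\eta\to0$ proves the claim.

\paragraph{Step 5: The geometric law.} Over a full turn, $\Theta$ increases by $n$. Fill in its jumps, so that its range on each cell is an interval. These intervals cover the circle of levels. The length of each is at most the net increase on that cell plus $2\Delta$. Hence the levels covered more than once have total measure at most $4\sum_{\rm cells}\Delta$, counted with multiplicity. Consequently,
\begin{equation}\label{eq:overlap}
\Bigl|\,|\{\theta:N(\theta)=k\}|-\sum_{\rm cells}\Lambda_k\Bigr|\le4\sum_{\rm cells}\Delta .
\end{equation}

Now run $\xi$ for all positive times and fix a positive level. Every upward passage occurs by a jump, and its overshoot is exponential with mean $\mu$. Define $\kappa>0$ by $1+\kappa\mu=2\mu/\tau^2$. Then $e^{-\kappa\xi(t)}$ is a martingale. Since $\xi$ has no downward jumps and tends to infinity, optional stopping shows that it ever descends by $h$ with probability $e^{-\kappa h}$. After each upward passage, it therefore returns to the level with probability
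\[
\frac1{1+\kappa\mu}=\frac{\tau^2}{1+\tau^2}=\rho .
\]
By the strong Markov property, it descends through the level exactly $k$ times with probability $(1-\rho)\rho^k$.

Almost surely $\xi(t)/t\to1$. Thus, up to sets of measure $o(L)$, the levels crossed before time $L$ are those in $[0,L]$, and they are not crossed later. Also $\Delta=o(L)$. Bounded convergence gives
\[
\frac{\E\Lambda_k}L\to(1-\rho)\rho^k\qquad\text{and}\qquad\frac{\E\Delta}L\to0\qquad\text{as }L\to\infty .
\]
Together with Step 4 and \eqref{eq:overlap}, this shows that the fraction of angles with $N(\theta)=k$ converges in probability to $(1-\rho)\rho^k$, for each $k\ge1$. The mean bound \eqref{eq:mean} gives tightness, so the same holds for $k=0$.

Finally, rotational invariance and \eqref{eq:count} identify the expected fraction with $\PP(M(\xs)=2k)$, up to $o(1)$. They also show that, with probability tending to one, all spurious minimizers for $\xs$ are sharp. \qed

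\end{document}
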